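# A short proof of convergence in the three-player hybrid pollution-control game, and the surplus of cooperation under sustainable strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the pollution-control game of Wu, Tur and Ye (2025), which has two farsighted players, one myopic player, linear damages and a seasonal self-purification rate. Their theorem says that under every coalition structure the pollution stock converges exponentially to a unique hybrid limit cycle. We derive it from one identity linking the stock at times $t$ and $t+T$. We then impose their standing assumption that the cooperative strategies are environmentally sustainable. Under this assumption, the surplus of cooperation is a sum of squares times a positive function of time. Their sustainably-cooperative optimality principle is therefore non-empty in every subgame, with no further condition, and it is strongly time-consistent.

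**Keywords:** hybrid differential games, limit cycle, coalition stability, time-consistency

## 1. Introduction

When the environment absorbs pollution at a rate that changes with the season, the optimal emissions and the long-run stock are periodic. Control problems of this type were studied by Gromov et al. (2022, 2023) and carried over to games by Wu et al. (2023). Su and Parilina (2023) examined coalition stability with two vulnerable countries and one invulnerable country.

Wu et al. (2025) combine these features. Their Theorem 1 establishes convergence of the stock to a unique hybrid limit cycle. Its proof uses Brouwer's theorem, a monotonicity argument, a uniqueness estimate and a convergence estimate. Their Proposition 1 characterizes stability of the grand coalition by an inequality, obtained by minimizing a ratio of integrals over the starting time of the subgame.

The tools used below have known origins. Convergence to a periodic solution is classical for stable scalar linear equations with periodic coefficients (see Hale and Koçak, 1991). The usual proofs either solve for a fixed point of the period map or verify an improper integral over the past. Our proof needs neither step, but its one-period kernel is also classical, and we claim only the economy of the arrangement. Removing the state from the payoff is standard for linear-state games (Dockner et al., 2000) and is developed as a general method by Boucekkine et al. (2025). Paying each player the free-rider payoff plus a share of the surplus is the scheme of Eyckmans and Finus (2009). A static precedent for our stability result is the stability of three-member coalitions among identical countries with linear benefits and quadratic costs (Barrett, 1994).

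We ask how little is needed to prove the two results of Wu et al. (2025). The answers are as follows.

1. One identity gives the existence, the uniqueness and a formula for the limit cycle, and exponential convergence follows at once. This holds for all parameter values of the model.
2. If the cooperative strategies are environmentally sustainable, a short calculation shows that the surplus of cooperation is always positive. This replaces the minimization behind their Proposition 1.
3. Under the same assumption, their optimality principle is strongly time-consistent. This corrects the opposite conclusion in their Section 5.2.

Section 2 recalls the model and Section 3 derives the strategies. Section 4 proves the convergence theorem. Section 5 treats stability, Section 6 gives an example, and Section 7 concludes. No proof relies on a result of Wu et al. (2025).

## 2. The model

Player $i\in\{1,2,3\}$ chooses a measurable emission rate $v_i(t)\in[0,b_i]$. The stock obeys

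$$\dot z=u(t)-\delta(t)z,\qquad u=\sum_{i=1}^3\xi_iv_i,\qquad z(0)=z_0\ge0. \tag{1}$$

The function $\delta$ is $T$-periodic. It equals $\delta_1$ on $[0,\tau T)$ and $\delta_2$ on $[\tau T,T)$, where $0<\tau<1$. Solutions are locally absolutely continuous, and differential equations hold almost everywhere.

In the subgame starting at time $\epsilon$, player $i$ receives

$$K_i=\int_\epsilon^\infty e^{-\rho(t-\epsilon)}\big[a_iv_i(b_i-v_i/2)-q_iz\big]\,dt. \tag{2}$$

The constants $a_i,b_i,\xi_i,\delta_1,\delta_2,\rho,T,q_1,q_2$ are positive. Player 3 is myopic, so $q_3=0$. We write

$$q=q_1+q_2,\qquad s_j=\rho+\delta_j,\qquad k_i=\frac{\xi_i^2}{2a_i},\qquad k=k_1+k_2+k_3 .$$

## 3. Strategies under the five coalition structures

The discounted stock created by one unit of pollution released at time $t$ is

$$h(t)=\int_t^\infty e^{-\int_t^s(\rho+\delta)}\,ds .$$

This function is $T$-periodic, lies between $1/s_1$ and $1/s_2$, and satisfies $\dot h=(\rho+\delta)h-1$. In the notation of Wu et al. (2025), $h=-L$.

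Along any solution of (1),

$$\frac{d}{dt}\big(e^{-\rho t}hz\big)=e^{-\rho t}(hu-z). \tag{3}$$

Since $z$ is bounded, integration gives

$$\int_\epsilon^\infty e^{-\rho(t-\epsilon)}z\,dt=h(\epsilon)z(\epsilon)+\int_\epsilon^\infty e^{-\rho(t-\epsilon)}hu\,dt. \tag{4}$$

Let $x_i=b_i-v_i$ denote abatement. Substituting (4) into (2) yields

$$K_i=C_i+\int_\epsilon^\infty e^{-\rho(t-\epsilon)}\Big[q_ih\sum_{j=1}^3\xi_jx_j-\frac{a_i}{2}x_i^2\Big]dt, \tag{5}$$

where

$$C_i=\frac{a_ib_i^2}{2\rho}-q_ih(\epsilon)z(\epsilon)-q_i\sum_{j=1}^3\xi_jb_j\int_\epsilon^\infty e^{-\rho(t-\epsilon)}h\,dt$$

does not depend on the controls used in the subgame.

For a coalition structure $\pi$, let $Q_i^\pi$ be the sum of the $q_j$ over the coalition containing $i$:

| Structure | Partition | $(Q_1^\pi,Q_2^\pi,Q_3^\pi)$ |
|---|---|---|
| $\pi_1$ | $\{1,2,3\}$ | $(q,q,q)$ |
| $\pi_2$ | $\{1\},\{2\},\{3\}$ | $(q_1,q_2,0)$ |
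| $\pi_3$ | $\{1,2\},\{3\}$ | $(q,q,0)$ |
| $\pi_{41}$ | $\{1,3\},\{2\}$ | $(q_1,q_2,q_1)$ |
| $\pi_{42}$ | $\{2,3\},\{1\}$ | $(q_1,q_2,q_2)$ |

By (5), whatever open-loop controls the outsiders use, the coalition of $i$ maximizes $Q_i^\pi h\xi_ix_i-a_ix_i^2/2$ over $x_i\in[0,b_i]$ at almost every instant. The open-loop equilibrium is therefore unique up to null sets:

$$v_i^\pi(t)=\max\Big\{0,\ b_i-\frac{\xi_i}{a_i}Q_i^\pi h(t)\Big\}. \tag{6}$$

These are the strategies of Wu et al. (2025). They are continuous, $T$-periodic and the same in every subgame.

**Definition 1** (Wu et al., 2025). The cooperative strategies are *environmentally sustainable* if

$$q\,h(t)\le a_ib_i/\xi_i\qquad\text{for all } t \text{ and } i=1,2,3. \tag{S}$$

Since $Q_i^\pi\le q$, condition (S) gives $x_i=\xi_iQ_i^\pi h/a_i$ under every structure.

## 4. Dynamics of the state

A *hybrid limit cycle* means an isolated $T$-periodic solution of the switched equation (1). The next statement is Theorem 1 of Wu et al. (2025), with an explicit rate. It does not require (S).

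**Theorem 1.** *Let $\pi$ be any of the five coalition structures, and let the players use (6). Then the differential equation in (1) has exactly one $T$-periodic solution $\bar z^\pi$. This solution is non-negative, and for every $z_0\ge0$,*

$$|z^\pi(t)-\bar z^\pi(t)|=|z_0-\bar z^\pi(0)|\,e^{-\int_0^t\delta}\le|z_0-\bar z^\pi(0)|\,e^{-\min(\delta_1,\delta_2)\,t}.$$

*Proof.* Put $\theta=e^{-\int_0^T\delta}<1$. For any solution $z$, the integrating factor on $[t,t+T]$ gives

$$\frac{z(t+T)-\theta z(t)}{1-\theta}=\frac1{1-\theta}\int_t^{t+T}e^{-\int_s^{t+T}\delta}\,u(s)\,ds=:\bar z^\pi(t). \tag{7}$$

Both $u$ and $\delta$ are $T$-periodic, so the integral is $T$-periodic. It is also non-negative and independent of $z$. The left side is an affine combination of the solutions $z(\cdot+T)$ and $z$, so it is a solution, and it equals $z$ whenever $z$ is $T$-periodic. Thus $\bar z^\pi$ is the only $T$-periodic solution. Finally, $z^\pi-\bar z^\pi$ solves $\dot y=-\delta y$, which gives the estimate. ∎

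By (6), the inflow $u$ is pointwise smallest under $\pi_1$. Hence (7) also shows that $\bar z^{\pi_1}\le\bar z^\pi$ for every $\pi$.

**Remark 1.** The original proof also asserts that $\bar z^\pi$ is monotone within each season. This is not part of the theorem, and it can fail.

Let $\delta_1>\delta_2$. Then $1/s_1<h<1/s_2$, so $h$ increases strictly in the first season and decreases strictly in the second. Choose $b_i=\xi_iq\,h(\tau T)/a_i$. Then (S) holds, and under $\pi_1$ the inflow vanishes on $[0,T]$ only at $\tau T$. Thus $\bar z^{\pi_1}>0$, and both of its one-sided derivatives at $\tau T$ are negative. If it were monotone in both seasons, it would be non-increasing and non-constant on $[0,T]$, contradicting periodicity.

## 5. Stability of cooperation

### 5.1. Non-emptiness of the optimality principle

Consider the subgame starting from the cooperative stock $z^{\pi_1}(\epsilon)$. Let $V(\epsilon)=\sum_iK_i^{\pi_1}$ be the cooperative value. The payoffs from leaving the grand coalition alone are

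$$D_1(\epsilon)=K_1^{\pi_{42}},\qquad D_2(\epsilon)=K_2^{\pi_{41}},\qquad D_3(\epsilon)=K_3^{\pi_3}.$$

**Definition 2** (Wu et al., 2025). The *sustainably-cooperative optimality principle* is

$$Z(\epsilon)=\Big\{\zeta\in\mathbb R^3:\ \sum_i\zeta_i=V(\epsilon),\ \ \zeta_i\ge D_i(\epsilon)\text{ for all }i\Big\}.$$

Each $D_i$ is a best-response payoff, so it is at least the max–min value of player $i$. Thus $Z(\epsilon)$ consists of imputations. It is non-empty exactly when the surplus $SC(\epsilon)=V(\epsilon)-\sum_iD_i(\epsilon)$ is non-negative.

**Proposition 1.** *Assume (S). For every $\epsilon\ge0$ we have $SC(\epsilon)=\kappa W(\epsilon)$, where*

$$\kappa=k_1q_2^2+k_2q_1^2+k_3(q_1-q_2)^2>0,\qquad W(\epsilon)=\int_\epsilon^\infty e^{-\rho(t-\epsilon)}h^2\,dt>0 .$$

*In particular, $Z(\epsilon)\ne\emptyset$ for every $\epsilon\ge0$.*

*Proof.* Inserting $x_j=\xi_jQ_j^\pi h/a_j$ into (5) gives

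$$K_i^\pi=C_i+W\Big[2q_i\sum_jk_jQ_j^\pi-k_i(Q_i^\pi)^2\Big].$$

From the table, $V=\sum_iC_i+kq^2W$ and $D_i=C_i+d_iW$, where

$$d_1=k_1q_1^2+2(k_2+k_3)q_1q_2,\qquad d_2=k_2q_2^2+2(k_1+k_3)q_1q_2,\qquad d_3=0 .$$

Collecting the coefficients of $k_1,k_2,k_3$ shows that $kq^2-d_1-d_2=\kappa$. ∎

**Remark 2.** Assumption (S) cannot simply be dropped. If all the $b_i$ are small enough, then (6) vanishes identically under $\pi_1$, $\pi_{41}$ and $\pi_{42}$. In that case (5) gives $SC=-a_3b_3^2/(2\rho)<0$.

Proposition 1 settles non-emptiness. It remains to reconcile it with Proposition 1 of Wu et al. (2025), which says that $Z(\epsilon)\neq\emptyset$ for all $\epsilon$ if and only if

$$Y\le\begin{cases}(I_{\tau T}+E)/G_0,&\delta_1>\delta_2,\\ (I_0+E)/G_0,&\delta_1<\delta_2.\end{cases} \tag{8}$$

Here $Y=k_3q^2+k_1(q^2-q_1^2)+k_2(q^2-q_2^2)$, and

$$\overline M=q_1(\bar z^{\pi_{42}}-\bar z^{\pi_1})+q_2(\bar z^{\pi_{41}}-\bar z^{\pi_1}),$$

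$$I_t=-\overline M(t)h(t),\qquad E=\int_0^\infty e^{-\rho t}\,\overline M\,dt,\qquad G_0=W(0).$$

We use the integral definitions given in their proof. The closed forms printed in their statement contain misprints, such as the sign of $I_0$, and we make no claim about those expressions. Their derivation also treats $W$ as constant, which is true only if $\delta_1=\delta_2$, because $\dot W=\rho W-h^2$. The equivalence is nevertheless correct, since both sides always hold. The following lemma is needed only for this comparison.

**Lemma 1.** *Assume (S) and $\delta_1\ne\delta_2$. Then (8) holds strictly.*

*Proof.* By (1) and (6), $\dot{\overline M}=\mu h-\delta\overline M$, where

$$\mu=2\big[(k_1+k_2)q_1q_2+(k_2+k_3)q_1^2+(k_1+k_3)q_2^2\big]=Y+\kappa .$$

Applying (4) to this equation gives $(I_0+E)/G_0=\mu>Y$. It remains to show that $I_{\tau T}\ge I_0$ when $\delta_1>\delta_2$.

Let $(t_0,t_1,t_2)=(0,\tau T,T)$ and $\theta_j=e^{-\delta_j(t_j-t_{j-1})}$, so that $\theta=\theta_1\theta_2$. Integrating the equations for $\overline M$ and $h$ over season $j$ gives

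$$\overline M(t_j)-\theta_j\overline M(t_{j-1})=\mu J_j,\qquad J_j:=\int_{t_{j-1}}^{t_j}e^{-\delta_j(t_j-t)}h\,dt,$$

$$h(t_{j-1})-\theta_jh(t_j)=P_j,\qquad P_j:=\int_{t_{j-1}}^{t_j}e^{-\delta_j(t-t_{j-1})}(1-\rho h)\,dt .$$

Both $J_j$ and $P_j$ are positive, since $0<\rho h<1$. Multiplying out and using periodicity, we obtain

$$(1-\theta)(I_{\tau T}-I_0)=\mu\,(J_2P_1-J_1P_2). \tag{9}$$

Let $A_j(\gamma)$ be the mean of $h$ over season $j$ with weight $e^{\gamma t}$. Its derivative in $\gamma$ is the weighted covariance of $t$ and $h$. As $h$ increases in the first season and decreases in the second, $A_1$ is increasing and $A_2$ is decreasing.

In season $j$, $\dot h$ is a non-zero multiple of $e^{s_jt}$. Hence

$$A_j(s_j)=\frac{\int h\dot h\,dt}{\int\dot h\,dt}=\frac{h(0)+h(\tau T)}2=:H .$$

Since $\pm\delta_j<s_j$, it follows that $A_1(\pm\delta_1)\le H\le A_2(\pm\delta_2)$. The exponential weights in $J_j$ and $P_j$ have the same integral, so

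$$\frac{J_1}{P_1}=\frac{A_1(\delta_1)}{1-\rho A_1(-\delta_1)}\le\frac H{1-\rho H}\le\frac{A_2(\delta_2)}{1-\rho A_2(-\delta_2)}=\frac{J_2}{P_2}.$$

Now (9) gives $I_{\tau T}\ge I_0$. ∎

### 5.2. Time-consistency

We use the notions of Petrosyan (1993) and Petrosjan and Zaccour (2003).

**Definition 3.** An *imputation distribution procedure* (IDP) for $\zeta\in Z(0)$ is a flow $w$ with $\zeta=\int_0^\infty e^{-\rho s}w\,ds$. For such a flow, put

$$Z_w(t)=\Big\{\int_0^te^{-\rho s}w\,ds+e^{-\rho t}\zeta':\ \zeta'\in Z(t)\Big\}.$$

Suppose that every $Z(t)$ is non-empty. The principle is *time-consistent* if each $\zeta\in Z(0)$ has an IDP with $\zeta\in Z_w(t)$ for all $t\ge0$. It is *strongly time-consistent* if each $\zeta\in Z(0)$ has an IDP with $Z_w(t)\subset Z(0)$ for all $t\ge0$.

**Proposition 2.** *Assume (S). Then $Z$ is time-consistent and strongly time-consistent. For $\zeta=D(0)+\alpha\,SC(0)$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$, both properties are realized by*

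$$w_i(t)=\frac{a_ib_i^2}2-q_iz^{\pi_1}(t)+(d_i+\alpha_i\kappa-2kqq_i)\,h(t)^2. \tag{10}$$

*Proof.* By Proposition 1, $Z(t)$ consists of the vectors $D(t)+\alpha'\kappa W(t)$ with $\alpha'$ in the unit simplex. Put $\zeta(t)=D(t)+\alpha\kappa W(t)$, a bounded function of $t$.

Following Petrosjan and Zaccour (2003), set $w=\rho\zeta(t)-\dot\zeta(t)$. This equals (10), by (3), $\dot W=\rho W-h^2$ and $u=\sum_j\xi_jb_j-2kqh$. Moreover,

$$\int_0^te^{-\rho s}w\,ds=\zeta(0)-e^{-\rho t}\zeta(t).$$

Hence $w$ is an IDP and $\zeta\in Z_w(t)$.

The element of $Z_w(t)$ that corresponds to $\alpha'$ is

$$D(0)+\kappa\Big[\alpha\int_0^te^{-\rho s}h^2\,ds+\alpha'\int_t^\infty e^{-\rho s}h^2\,ds\Big].$$

The vector in brackets is non-negative, and its coordinates sum to $W(0)$. The element therefore belongs to $Z(0)$. ∎

**Remark 3.** Wu et al. (2025) reach the opposite conclusion on strong time-consistency by arguing that $SC(0)-e^{-\rho t}SC(t)<0$ for small $t>0$. That argument uses the same integrand for both subgames. However, the gap between the deviation stock and the cooperative stock restarts from zero in each subgame. By Proposition 1, the difference equals $\kappa\int_0^te^{-\rho s}h^2\,ds>0$.

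## 6. Numerical illustration

Take the data of Wu et al. (2025):

$$\delta_1=0.45,\quad\delta_2=0.9,\quad T=1,\quad\tau=0.5,\quad\rho=0.3,\quad(q_1,q_2)=(4,5),$$

$$\xi=(0.3,0.4,0.6),\quad a=(5,4,3),\quad b_1=b_2=b_3=10 .$$

Under every structure, the distance to the limit cycle is multiplied by $\theta=e^{-0.675}\approx0.509$ in each period.

Since $5/6\le h\le4/3$, we have $qh\le12<50=\min_ia_ib_i/\xi_i$, so (S) holds. Here $(k_1,k_2,k_3)=(0.009,0.02,0.06)$ and $\kappa=0.605$. The bounds on $h$ then give $1.40<SC(\epsilon)<3.59$ in every subgame.

## 7. Conclusion

The convergence theorem follows from identity (7), which recovers the limit cycle from two values of any trajectory taken one period apart. When the cooperative strategies are environmentally sustainable, identity (4) reduces stability of the grand coalition to the positivity of a sum of squares. In that regime the seasons affect the size of the surplus but not its sign. When emissions can be driven to zero, convergence persists but stability may fail.
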